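# Information-theoretic clustering with arbitrary weights and a few extra clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In information-theoretic clustering, $n$ weighted probability distributions on $d$ symbols must be partitioned into $k$ clusters with minimum total Kullback-Leibler divergence to the cluster means. We ask whether this loss can be approximated within a factor that is polylogarithmic in $k$ or $d$ and independent of $n$, the weights and the entries. First, we show that it can if $(1+\varepsilon)k$ clusters are allowed: for fixed $\varepsilon>0$, we obtain in polynomial time a loss within $O(\min\{\sqrt{\log k},\log d\})$ of the best $k$-clustering. Second, we show that extra clusters are necessary. Under the Exponential Time Hypothesis, no polylogarithmic factor is possible even with $k+k^{1-\delta}$ clusters. Third, we show that improving either of our bounds by more than doubly logarithmic factors would detect planted dense subhypergraphs below the log-density threshold.

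## 1 Introduction

Many learning tasks require replacing a variable that takes many values by one that takes few. A text classifier merges words that predict similar topics, a decision tree merges the values of a nominal attribute before splitting on it, and a receiver quantizes the output of a channel. Each value carries a distribution over a target variable, and the merged values should lose as little information about the target as possible. The values usually have very different frequencies, and their distributions often have zero entries.

Formally, we are given probability vectors $p_1,\dots,p_n\in\mathbb R^d$, weights $w_1,\dots,w_n>0$ and an integer $k$. The *loss* of a partition into clusters $C_i$ with weighted means $c_i$ is
$$\sum_i\sum_{x\in C_i} w_x\,D(p_x\|c_i),$$
where $D$ is the Kullback-Leibler (KL) divergence. If $X$ has law $w$ and $Y$ has law $p_X$ given $X$, this is the mutual information about $Y$ that is lost when $X$ is replaced by its cluster. We write $\mathrm{OPT}$ for the least loss of a partition into $k$ clusters.

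The published approximation factors for this loss, in general dimension, grow with the number of points or with the reciprocal of the smallest entry. For the easier *entropy impurity* objective, a factor $O(\log^2\min\{k,d\})$ is known [6]. Whether the loss itself admits a guarantee of this kind has remained open. We answer the question in three parts.

First, we give algorithms that return at most $(1+\varepsilon)k$ clusters and have loss
$$O\Big(\tfrac1\varepsilon\min\big\{\sqrt{\log k}+\log\tfrac1\varepsilon,\ \log d\big\}\Big)\cdot\mathrm{OPT}.$$
No assumption is made on the weights or the distributions.

Second, we show that the extra clusters cannot be dispensed with. With exactly $k$ clusters, the problem contains set cover on $k/2$ sets. Under the Exponential Time Hypothesis (ETH), this rules out every factor polylogarithmic in $k+d$.

Third, we relate the dependence on $k$ and $d$ to the planted dense subhypergraph problem. If that problem is hard in the range stated in Section 5, both $\sqrt{\log k}$ and $\log d$ are optimal up to doubly logarithmic factors.

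Both algorithms separate the location of a center from its small entries. A linear program chooses a Hellinger ball for each center. The radius of the ball is the amount of mass that the center can afford to place on symbols it would otherwise miss. Spreading this mass uniformly gives the factor $\log d$. Spreading it according to a few Bayesian predictive distributions gives the factor $\sqrt{\log k}$.

### 1.1 Prior and related work

Clustering of distributions under KL divergence was used for words by Pereira, Tishby and Lee [1]. Lloyd-type heuristics were developed in [2] and extended to all Bregman divergences in [3]. Kurkoski and Yagi [4] solve the case $d=2$ exactly. For equal weights, Chaudhuri and McGregor [5] obtain an $O(\log n)$-approximation by comparing KL divergence with Hellinger distance, a comparison that we also use. Approximation schemes for fixed $k$, and an $O(\log k)$ analysis of randomized seeding, are available when all entries are bounded away from zero [8, 9].

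Cicalese, Laber and Murtinho [6] allow arbitrary weights and obtain the factor $O(\log^2\min\{k,d\})$ for entropy impurity. As Cicalese and Laber [7] point out, a guarantee for the loss implies one for the impurity, but not conversely. Minimizing the loss is NP-hard [10] and APX-hard [7].

Several of our tools are standard. The rounding in Section 2 is the filtering method of Lin and Vitter [11]. The chain-rule bound for Bayes mixtures is classical; see Yang and Barron [12]. Conditioning on a random number of samples is the idea behind correlation rounding [13, 14]. We also use farthest-first traversal [15] and the usual analysis of greedy submodular optimization [16]. Our lower bounds rely on Nelson's result for set cover [17] and on the log-density framework of [18, 19].

### 1.2 Notation

We assume that the $p_x$ are distinct, $n>k\ge2$, $d\ge2$ and $0<\varepsilon\le1$. All constants in $O(\cdot)$ are absolute. Vectors are nonnegative, $u(S)=\sum_{y\in S}u_y$, and $|u|$ is the sum of all entries of $u$. Put
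$$D(u\|v)=\sum_y\Big(u_y\ln\frac{u_y}{v_y}-u_y+v_y\Big),\qquad h(u,v)=\sum_y(\sqrt{u_y}-\sqrt{v_y})^2 .$$
Every term of $D$ is nonnegative, $h\le D$, $\sqrt h$ is a metric, and $h$ is convex in each argument. The weighted mean of a cluster minimizes $\sum w_xD(p_x\|c)$ over all nonnegative $c$, so we may bound the loss using unnormalized centers.

For a set $S$ of symbols let $K_S(p\|c)=\sum_{y\in S}p_y\ln^+(p_y/c_y)$, where $\ln^+=\max(\ln,0)$. Let $E(u,z)=\{y:u_y>4z_y\}$. Let $e(u,z)$ be the restriction of $u$ to $E(u,z)$, normalized to a probability vector (the uniform vector if the set is empty). We use five elementary facts:
$$D(p\|c+v)\le D(p\|c)+|v|,\tag{1}$$
$$K_S(p\|c)\le D(p\|c)+p(S),\tag{2}$$
$$K_S(p\|c')\le K_S(p\|c)+p(S)\ln\gamma\quad\text{if }\gamma\ge1\text{ and }c\le\gamma c'\text{ on }S,\tag{3}$$
$$u(E(u,z))\le4h(u,z),\qquad u\le4h(u,z)\,e(u,z)\ \text{ on }E(u,z),\tag{4}$$
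$$D(p\|z+v)\le9h(p,z)+|v|+K_{E(p,z)}(p\|z+v).\tag{5}$$
The first three hold term by term. For (4), note that $u_y>4z_y$ implies $(\sqrt{u_y}-\sqrt{z_y})^2\ge u_y/4$. For (5), a symbol in $E(p,z)$ contributes at most its term of $K$ plus $v_y$. Any other symbol contributes at most $(p_y-z_y)^2/z_y+v_y\le9(\sqrt{p_y}-\sqrt{z_y})^2+v_y$.

Finally, we fix an optimal partition $C_1,\dots,C_k$ with means $c_1^*,\dots,c_k^*$. When a point $x$ is under discussion, $i$ denotes the index of its optimal cluster. Computational details are given in Appendix II.

## 2 Clustering with anchors

We begin with the guarantee in terms of $d$. Its construction is also the first step of the guarantee in terms of $k$.

**Definition 1.** An *anchor* is a pair $f=(z,r)$, where $z$ is an input distribution and $r>0$ is a radius. The *relaxed cost* of $x$ at $f$ is
$$a(x,f)=r+\min\{D(p_x\|c):h(c,z)\le r\}.$$

Thus each point may use its own center inside the ball, provided that it pays the radius. Let $r_0=\min_xw_x\cdot\min_{x\ne x'}h(p_x,p_{x'})/(2\sum_xw_x)$. Over all anchors whose radius has the form $2^jr_0\le4$ with $j\ge0$, consider the linear program
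$$\min\sum_{x,f}w_x\,a(x,f)\,\xi_{xf}\quad\text{s.t.}\quad\sum_f\xi_{xf}=1,\quad0\le\xi_{xf}\le\zeta_f,\quad\sum_f\zeta_f\le k.\tag{6}$$

> **Algorithm 1: Anchor Clustering (AC)**
>
> 1. Solve (6). Put $\theta_x=(1+2/\varepsilon)\sum_fa(x,f)\xi_{xf}$ and $N_x=\{f:a(x,f)\le\theta_x\}$.
> 2. Visit the points in increasing order of $\theta_x$. If $N_x$ meets $N_j$ for a previously selected point $j$, assign $x$ to $j$. Otherwise select $x$ and assign it to itself.
> 3. Give each selected point $j$ the anchor $(p_j,9\theta_j)$. Return these anchors and the partition defined by the assignment.

**Theorem 1.** *AC runs in polynomial time and returns at most $(1+\varepsilon/2)k$ clusters, with loss $O(\varepsilon^{-1}\log d)\cdot\mathrm{OPT}$.*

*Proof.* The proof is given in Appendix I. ∎

The proof uses the center $z+rQ$ at the anchor $(z,r)$, with $Q$ uniform. The factor $\log d$ comes only from this choice of $Q$, which we improve next.

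## 3 Clustering with predictive candidates

Let $Z$ be the set of locations of the anchors returned by AC. Write $r(z)$ for the radius at $z\in Z$, and $(z_x,r_x)$ for the anchor of $x$. Put
$$L=\big\lceil2+\sqrt{\ln k}+\ln(1/\varepsilon)\big\rceil,\qquad J=\lceil C_0ke^{3L}\rceil,\qquad M=\lceil2JL/(\varepsilon k)\rceil,$$
where $C_0$ is a sufficiently large absolute constant. Note that $\ln k\le L^2$ and $\ln M=O(L)$.

Let $\bar q$ be the probability vector proportional to $\sum_xw_x\,p_x\mathbf 1_{E(p_x,z_x)}$ (uniform if this sum is zero). For $z\in Z$ put
$$Q_z=\frac12\bar q+\frac1{2|Z|}\sum_{g\in Z}e(g,z).$$
Using $Q_z$ in place of the uniform vector gives a factor $O(L^2/\varepsilon)$. To reach $O(L/\varepsilon)$, we add vectors that are specialized to parts of the data.

**Definition 2.** A *level* is a number $\tau=2^j$, $j\in\mathbb Z$, such that $\tau e^{-L}/2<r(z)\le\tau$ for some $z\in Z$. For $g\in Z$ and a level $\tau$, let $T=\lceil L/\tau\rceil$ and
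$$B(g,\tau)=\{x:h(p_x,g)\le9\tau,\ r_x>\tau e^{-L}/2\}.$$
For a sequence $v=(y_1,\dots,y_j)$ of symbols, let $u(v)$ be the mean of the $p_x$ over $x\in B(g,\tau)$, with weights $w_x\prod_lp_{x,y_l}$. A *candidate drawn from* $x'\in B(g,\tau)$ is $u(V)$, where $V$ has length uniform in $\{0,\dots,T-1\}$ and independent entries with law $p_{x'}$.

There are $O(kL)$ levels, and every candidate satisfies $h(u,g)\le9\tau$ by convexity. Let $P_B$ be the $w$-weighted mixture of the product laws $p_x^{\otimes T}$ over $B=B(g,\tau)$. Then $u(v)$ is the law of the next symbol under $P_B$. For independent $Y_1,Y_2,\dots$ with law $p_x$, the chain rule gives
$$\sum_{j=0}^{T-1}\mathbb E\,D\big(p_x\,\|\,u(Y_1,\dots,Y_j)\big)=D(p_x^{\otimes T}\|P_B).\tag{7}$$
For the points that matter, the right side is $O(L^2)$ on average, so a typical candidate has divergence $O(L\tau)$. A short sequence reveals little about which point of an optimal cluster produced it, so $e^{O(L)}$ candidates serve most of that cluster. Mixing them into one center costs another $O(L\tau)$. The choice $L\approx\sqrt{\ln k}$ balances the two costs.

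**Definition 3.** The *base option* at $z\in Z$ is the vector $o=z+r(z)Q_z$. For $u$ a candidate or an element of $Z$, the *option* $(z,u)$ is the vector $o=z+r(z)Q_z+r(z)e(u,z)/M$. The cost of $x$ at either is $\kappa(x,o)=r(z)+D(p_x\|o)$. For a set $\mathcal O$ of options, $F(\mathcal O)=\sum_xw_x\min_{o\in\mathcal O}\kappa(x,o)$.

> **Algorithm 2: Predictive Anchor Clustering (PRAC)**
>
> 1. Run AC. Let $I$ be the number of pairs $(g,\tau)$. For each pair and each $x'\in B(g,\tau)$, draw $\lceil8e^{2L}(2n+\ln I)\rceil$ independent candidates from $x'$.
> 2. Let $\mathcal O$ be the set of base options. Repeat $JL$ times: add to $\mathcal O$ the option that decreases $F$ the most.
> 3. At each $z\in Z$, split the added options into as few batches of size at most $M$ as possible, using one empty batch if there are none. For each batch form the center
> $$z+r(z)Q_z+\frac{r(z)}M\sum_{(z,u)\text{ in the batch}}e(u,z).$$
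> 4. Assign each point to a center of least divergence and return the partition.

**Theorem 2.** *PRAC runs in time polynomial in the input size and $1/\varepsilon$, and returns at most $(1+\varepsilon)k$ clusters. With probability at least $1-3^{-n}$, its loss is*
$$O\big(\varepsilon^{-1}(\sqrt{\log k}+\log\varepsilon^{-1})\big)\cdot\mathrm{OPT}.$$

*Proof.* The proof is given in Appendix I. ∎

Taking $\varepsilon=1/(2k)$ in Theorems 1 and 2 gives a guarantee without extra clusters that is still independent of $n$ and the weights.

**Corollary 1.** *With at most $k$ clusters, the loss can be approximated within $O(k\log\min\{k,d\})$ in randomized polynomial time.*

### 3.1 Connection to entropy impurity

The entropy impurity of a partition is $\sum_iw(C_i)H(c_i)$, where $H$ is Shannon entropy. It equals the loss plus the nonnegative constant $\sum_xw_xH(p_x)$, so Theorems 1 and 2 hold for impurity as well. For fixed $\varepsilon$, they replace the factor $O(\log^2\min\{k,d\})$ of [6] by $O(\min\{\sqrt{\log k},\log d\})$, at the price of $\varepsilon k$ extra clusters.

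## 4 Clustering with exactly $k$ clusters

The factor in Corollary 1 is exponentially larger than that in Theorem 2. We now show that most of this gap is unavoidable.

**Theorem 3.** *Given a set cover instance with $m$ sets and an integer $R\ge1$, one can construct, in time polynomial in the size of the instance and $R$, a weighted clustering instance with $k=2mR$ and $d=m+R+4$ that has the following property. From any partition into at most $k+R/2$ clusters with loss at most $\rho\cdot\mathrm{OPT}$, one obtains in polynomial time a set cover whose size is at most $24\rho$ times the minimum.*

*Proof.* The proof is given in Appendix I. ∎

In the construction, every set has a heavy, a medium and a light point, which share two clusters. The cluster of the light point can accept the elements of the set only if the medium point leaves it, and this has unit cost.

Nelson [17] showed that, for any fixed $\delta>0$, a polynomial-time $2^{(\log m)^{1-\delta}}$-approximation for set cover with $m$ sets would give a subexponential-time algorithm for SAT. Take $R=\lceil(4m)^{1/\delta}\rceil$ in Theorem 3. Then $k^{1-\delta}\le R/2$, and $k+d$ is polynomial in $m$. Applying Nelson's result with $\delta/2$ gives the following.

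**Corollary 2.** *Assume ETH and fix $0<\delta<1$. No polynomial-time algorithm returns, on every weighted instance, at most $k+k^{1-\delta}$ clusters with loss at most $2^{(\log(k+d))^{1-\delta}}\cdot\mathrm{OPT}$. The same holds for randomized algorithms under randomized ETH.*

In particular, the guarantee of [6] does not extend from the impurity to the loss. The case $R=1$, $\varepsilon=1/(2k)$ also shows that the factor $1/\varepsilon$ in Theorems 1 and 2 cannot be replaced by a polylogarithm of $1/\varepsilon$.

## 5 Limits on clustering with extra clusters

We next ask whether $\sqrt{\log k}$ and $\log d$ can be improved when extra clusters are allowed.

**Definition 4.** The *null model* is the random $s$-uniform hypergraph on $d$ vertices in which edges appear independently with probability $d^{-s/2}$. In the *planted model*, each vertex joins a hidden set independently with probability $d^{1/s-1}$, and edges inside that set appear with probability $d^{-3/4}$ instead.

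This is the model of Dhawan, Mao and Wein [19] with $\alpha=3/4$, $\beta=s/2$ and $\gamma=1/s$. It lies on the hard side $\alpha>\beta\gamma$ of the log-density threshold. For fixed $s\ge3$, they prove that no polynomial of degree $d^{o(1)}$ weakly separates the two models.

**Theorem 4.** *There are constants $c>0$ and $s_0$ such that the following holds as $d\to\infty$, for $s\ge s_0$ and $d\ge s^{100s}$. Suppose that an algorithm, on equally weighted instances of dimension $d$ with $n\le d^s$ and $\log k=\Theta(s\log d)$, returns with probability at least $2/3$ a partition into at most $2k$ clusters with loss at most $cs\cdot\mathrm{OPT}$. Then one call to it and $d^{O(s)}$ further time give a test that accepts the planted model with probability at least $1/18-o(1)$ and the null model with probability $o(1)$.*

*Proof.* The proof is given in Appendix I. ∎

The reduction is unconditional, but its consequences are not. If no polynomial-time test has constant advantage for any fixed $s\ge s_0$, then no constant factor is achievable with $2k$ clusters. If this remains true for growing $s$ with $d=s^{100s}$ and time $d^{O(s)}$, then
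$$s=\Theta\big(\sqrt{\log k/\log\log k}\big)=\Theta(\log d/\log\log d),$$
and Theorems 1 and 2 are optimal for fixed $\varepsilon$ up to doubly logarithmic factors. The second assumption goes beyond the range analyzed in [19].

## 6 Conclusions and Future work

For arbitrary weights, a polylogarithmic guarantee for information-theoretic clustering exists with $(1+\varepsilon)k$ clusters and, under ETH, does not exist with $k+k^{1-\delta}$ clusters. In the first case the factor is $O(\min\{\sqrt{\log k},\log d\})$, which is nearly optimal under an average-case assumption.

It would be useful to base Theorem 4 on a worst-case assumption, and to determine the exact dependence on $\varepsilon$. Also, the weights in Theorem 3 have polynomial bit length but exponential magnitude, so that theorem does not apply to equally weighted points.

## Appendix I - Proofs

### Proof of Theorem 1

Two distinct points share an optimal cluster, so $r_0\sum_xw_x\le\mathrm{OPT}$ by $h\le D$ and the triangle inequality. For each $i$, take the member $z$ of $C_i$ nearest to $c_i^*$ in $h$, and the least admissible radius $r\ge h(c_i^*,z)$. Every $x\in C_i$ has relaxed cost at most $r_0+3D(p_x\|c_i^*)$ at this anchor. Hence (6) has value at most $4\,\mathrm{OPT}$.

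By Markov's inequality, $\zeta(N_x)\ge2/(2+\varepsilon)$. The sets $N_j$ of the selected points are disjoint, so at most $(1+\varepsilon/2)k$ points are selected.

Suppose that $x$ is assigned to $j$, and let $(z,r)\in N_x\cap N_j$. Let $c_x$ and $c'$ be the minimizers of Definition 1 for $x$ and $j$ at $(z,r)$. Each step of the path $c_x,z,c',p_j$ has $h\le\theta_j$, so $h(c_x,p_j)\le9\theta_j$. Since $\theta_j\le\theta_x$,
$$h(c_x,z_x)\le r_x,\qquad a_x:=r_x+D(p_x\|c_x)\le10\theta_x .$$
Consequently $h(p_x,z_x)\le2a_x$ and $\sum_xw_xa_x=O(\mathrm{OPT}/\varepsilon)$.

Let $U_x=E(p_x,z_x)\cap E(c_x,z_x)$. For any $t\ge a_x$ and any probability vector $Q$, inequalities (5) and (3) together with Lemma 1 below give
$$r_x+D(p_x\|z_x+r_xQ)\le O(t)+K_{U_x}(p_x\|z_x+tQ),\qquad p_x(U_x)=O\Big(\frac t{1+\ln(t/r_x)}\Big).\tag{8}$$
Take $t=a_x$ and $Q$ uniform. Every entry of $p_x$ on $U_x$ is $O(t)$, so the term $K_{U_x}$ is $O(t\log d)$. Summing over $x$ proves the theorem. ∎

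**Lemma 1.** *Suppose that $D(p\|c)\le t$ and $h(c,z)\le r$, where $0<r\le t$. Let $U=E(p,z)\cap E(c,z)$. Then*
$$K_{E(p,z)\setminus U}(p\|z)=O(t),\qquad p(U)\big(1+\ln(t/r)\big)=O(t).$$

*Proof.* We have $h(p,z)\le4t$, so $p(E(p,z))\le16t$ by (4). Outside $E(c,z)$ we have $c\le4z$, so the first claim follows from (3) and (2).

Let $\sigma=p(U)$, which we may assume is positive. By (4), $c(U)\le4r$. The log-sum inequality and (2) give $\sigma\ln(\sigma/(4r))\le K_U(p\|c)\le17t$. Adding $\sigma\ln(4t/\sigma)\le4t$ yields $\sigma\ln(t/r)\le21t$. ∎

### Proof of Theorem 2

Put $t_x=a_x+D(p_x\|c_i^*)$ and $A=\sum_xw_xt_x=O(\mathrm{OPT}/\varepsilon)$. Let $g_i$ be the element of $Z$ nearest to $c_i^*$, and let $\Delta_i=h(c_i^*,g_i)$. For $x\in C_i$,
$$\Delta_i\le h(c_i^*,z_x)\le4t_x,\qquad h(p_x,g_i)\le9t_x.\tag{9}$$
We will show that the base options and at most $J$ further options achieve $F=O(LA)$, and then analyze steps 2 to 4 of the algorithm. Lemmas 2 and 3 are proved after the main argument.

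**Base options.** Let $o_x$ be the base option at $z_x$. Apply (8) with $t=t_x$ and $Q=Q_{z_x}$, and then Lemma 2. For every set $X'$ of points,
$$\sum_{x\in X'}w_x\kappa(x,o_x)=O\Big(A+L^2\sum_{x\in X'}\frac{w_xt_x}{1+\ln(t_x/r_x)}\Big).\tag{10}$$
In particular, the initial value of $F$ is $O(L^2A)$, and the points with $r_x\le t_xe^{-L}$ cost $O(LA)$ in total at their base options.

**Classes.** For each remaining point, let $\tau$ be the least integer power of two with $\tau\ge t_x$. Then $\tau e^{-L}/2<r_x\le\tau$, so $\tau$ is a level. We sort these points into classes of two types.

*Type I: $\Delta_i>\tau e^{-L}$.* The class of $x$ is $(i,\tau)$, and its reference point is $g=g_i$. By (9), $\Delta_i/4\le\tau<\Delta_ie^L$. There are therefore $O(kL)$ such classes.

*Type II: $\Delta_i\le\tau e^{-L}$.* Order $Z$ by farthest-first traversal. Let $\lambda(g)$ be the least value of $h$ between $g$ and an earlier element, with $\lambda=\infty$ for the first element. Then $h(g,g')\ge\min\{\lambda(g),\lambda(g')\}$ for $g\ne g'$. Moreover, for every $\theta>0$, each element of $Z$ is within $h\le\theta$ of some $g$ with $\lambda(g)>\theta$. Choose such a $g$ for $g_i$ and $\theta=\tau e^{-L}$. The class of $x$ is $(g,\tau)$, and its reference point is $g$. We have
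$$h(c_i^*,g)\le4\tau e^{-L}\le\tau,\qquad h(g,z_x)\le9\tau.\tag{11}$$
Classes with $\lambda(g)\le36\tau$ satisfy $\lambda(g)/36\le\tau<\lambda(g)e^L$, so there are $O(kL)$ of them. A class with $\lambda(g)>36\tau$ is determined by the pair $(z_x,\tau)$ of any member, because two distinct such points $g$ cannot both be within $9\tau$ of $z_x$. There are $O(kL)$ such pairs, so there are $O(kL)$ classes in all.

For each class, fix the anchor $(z,r)$ of one member. Then $z$ and all members are within $O(\tau)$ of the reference point $g$, and $\tau e^{-L}/2<r\le\tau$. Let $u$ satisfy $h(u,g)\le9\tau$, and let $o$ be the option $(z,u)$. By (4) and $\ln M=O(L)$,
$$u+z+\tau Q_z\le5z+O(\tau)\,e(u,z)+\tau Q_z\le e^{O(L)}\,o .$$
For every member $x$ we have $p_x(E(p_x,z))=O(\tau)$, so (5) and (3) give
$$\kappa(x,o)\le O(L\tau)+K_{E(p_x,z)}(p_x\|u+z+\tau Q_z).\tag{12}$$

**Serving type II.** Use the single option $(z,g)$ for the class. In the last term of (12), the symbols outside $E(p_x,g)$ contribute $O(\tau)$. By (11), Lemma 1 applies to $p_x$, $c_i^*$ and $g$, with $t=\tau$ and radius $4\tau e^{-L}$. It shows that the symbols in $E(p_x,g)$ also contribute $O(\tau)$, apart from a set of $p_x$-mass $O(\tau/L)$. Since $t_x\le\tau<2t_x$, Lemma 2 bounds the total weighted contribution of these sets by $O(A+L^2\cdot A/L)$. The points of type II therefore cost $O(LA)$.

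**Serving type I.** By (9), the class $(i,\tau)$ is contained in $B(g_i,\tau)$. Let $\eta=e^{-2L}/8$, and suppose that the event of Lemma 3 holds. Start with $\Gamma$ equal to the class. As long as $\Gamma$ has more than a $1/L$ fraction of the weight of the class and $w(\Gamma)\tau\ge A/(kL^2)$, take the candidate $u$ given by Lemma 3. Use the option $(z,u)$ for the points to which the conclusion of the lemma applies, and remove them from $\Gamma$. By (12) and (2), each of them costs $O(L\tau)$. The process stops after at most $\lceil\eta^{-1}\ln L\rceil$ options.

Summed over all classes, the points left over have $\sum w_xt_x\le2A/L+O(kL)\cdot A/(kL^2)=O(A/L)$. By (10), they cost $O(LA)$ at their base options.

We have used $O(kL\cdot e^{2L}\ln L)$ options beyond the base options. This is at most $J$ if $C_0$ is large enough. Together with the base options they achieve a value $F^*=O(LA)$.

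**Selection and merging.** At any stage of step 2, adding all of these options would bring $F$ down to at most $F^*$. The joint decrease is at most the sum of the individual decreases, so some option decreases $F$ by at least $(F-F^*)/J$. After $JL$ iterations,
$$F\le F^*+e^{-L}\,O(L^2A)=O(LA).$$
Step 3 forms at most $|Z|+JL/M\le(1+\varepsilon)k$ centers. A center at $z$ exceeds the base option, and each option in its batch, by a nonnegative vector of mass at most $r(z)$. By (1), the loss of the returned partition is at most $F$. ∎

**Lemma 2.** *For each $x$, let $S_x$ be any set of symbols, and let $z'_x\in Z$ satisfy $h(p_x,z'_x)=O(t_x)$. Then*
$$\sum_xw_xK_{S_x}(p_x\|z'_x+t_xQ_{z'_x})=O\Big(A+L^2\sum_xw_x\,p_x(S_x)\Big).$$

*Proof.* Write $c'_x=z'_x+t_xQ_{z'_x}$ and $G_x=S_x\cap E(p_x,z_x)\cap E(c_i^*,g_i)$. Both $z_x$ and $g_i$ are elements of $Z$ within $O(t_x)$ of $z'_x$. By (4) and the definition of $Q_z$, both are at most $O(k)\,c'_x$. So on each symbol of $S_x\setminus G_x$, either $p_x\le O(k)c'_x$ or $c_i^*\le O(k)c'_x$. By (3) and (2), these symbols contribute at most $t_x+O(L^2)\,p_x(S_x)$.

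It remains to treat $G_x$. Let $\Omega=\sum_xw_xp_x(E(p_x,z_x))\le8A$ and $\omega_i=\sum_{x\in C_i}w_xp_x(G_x)\le\Omega$. We may ignore clusters with $\omega_i=0$. Let $b_i=\omega_i^{-1}\sum_{x\in C_i}w_xp_x\mathbf 1_{G_x}$. Then $b_i\le(2\Omega/\omega_i)Q_z$ for every $z$, so (3) gives
$$K_{G_x}(p_x\|c'_x)\le K_{G_x}(p_x\|t_xb_i)+p_x(G_x)\ln(2\Omega/\omega_i).$$
The weighted sum of the second terms is
$$\sum_i\omega_i\ln k+\sum_i\omega_i\ln\frac{2\Omega}{k\omega_i}\le L^2\sum_i\omega_i+2\Omega .$$

For the first terms, $a\ln^+(a/b)\le a\ln(a/b)+b$ gives
$$K_{G_x}(p_x\|t_xb_i)\le t_x+\sum_{y\in G_x}p_{x,y}\ln\frac{p_{x,y}}{t_xb_{i,y}} .$$
By Gibbs' inequality, the weighted sum of the right side over $x\in C_i$ does not decrease when $b_i$ is replaced by the probability vector $e(c_i^*,g_i)$. On $G_x$ we have $c_i^*\le16t_x\,e(c_i^*,g_i)$ by (4) and (9). After the replacement, (2) bounds the right side by $2t_x+(1+\ln16)\,p_x(G_x)$. This is $O(t_x)$ because $p_x(G_x)\le8a_x$. ∎

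**Lemma 3.** *With probability at least $1-3^{-n}$, the following holds for all $g$, $\tau$ and $\Gamma\subseteq B(g,\tau)$. Suppose that $w(\Gamma)\tau\ge A/(kL^2)$, and that some probability vector $c$ satisfies $D(p_x\|c)\le\tau$ for all $x\in\Gamma$. Then some candidate $u$ drawn for $(g,\tau)$ satisfies $D(p_x\|u)=O(L\tau)$ on a subset of $\Gamma$ of weight at least $\eta\,w(\Gamma)$, where $\eta=e^{-2L}/8$.*

*Proof.* Fix $g,\tau,\Gamma$ and write $B=B(g,\tau)$. Since $\sum_xw_xr_x\le A$, we have $w(B)\le2e^LA/\tau$. Hence $\ln(w(B)/w(\Gamma))\le\ln(2e^LkL^2)=O(L^2)$.

Draw $X$ from $\Gamma$ in proportion to the weights, and draw $V$ from $X$ as in Definition 2. Let $P_\Gamma$ be the corresponding mixture of the laws $p_x^{\otimes T}$. We have $P_B\ge(w(\Gamma)/w(B))P_\Gamma$, and the mixture $P_\Gamma$ minimizes the expected divergence from $p_X^{\otimes T}$. Therefore
$$\mathbb E\,D(p_X^{\otimes T}\|P_B)\le\mathbb E\,D(p_X^{\otimes T}\|c^{\otimes T})+O(L^2)\le T\tau+O(L^2).$$
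By (7) and $T\ge L/\tau$, it follows that $\mathbb E\,D(p_X\|u(V))\le CL\tau$ for an absolute constant $C$. So the event $D(p_X\|u(V))\le2CL\tau$ has probability at least $1/2$.

Let $\pi$ be the probability of the same event when $X$ and $V$ are drawn independently from their marginals. Comparing with independent samples from $c$ gives $I(X;V)\le(T-1)\tau\le L$. Data processing for the indicator of the event gives $L\ge\frac12\ln(1/\pi)-\ln2$, that is, $\pi\ge2\eta$.

Now $\pi$ is the expected fraction of the weight of $\Gamma$ on which $D(p_x\|u(V))\le2CL\tau$. So this fraction is at least $\eta$ with probability at least $\eta$. The law of $V$ is a mixture over $x'\in\Gamma$, so the same is true for a candidate drawn from some fixed $x'\in\Gamma$. All draws from this $x'$ fail with probability at most $e^{-2n}/I$. A union bound over at most $2^nI$ triples $(g,\tau,\Gamma)$ completes the proof. ∎

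### Proof of Theorem 3

Let there be $N$ elements, and let $q\ge1$ be the minimum size of a cover. Put
$$\Lambda=8m^2NR,\qquad W_j=2^{\Lambda^j}\ \ (j=1,2,3),\qquad\alpha=\frac1{mN},\quad\beta=\frac1{N\Lambda},\quad\mu=\frac1{m\Lambda^2}.$$
We first construct nonnegative vectors, and normalize them at the end. There are $R$ copies of the same system of points. In each copy, every set has a *light*, a *medium* and a *heavy* point, of weights $W_1$, $W_2$ and $W_3$, and every element has a point of weight 1. The nonzero entries are as follows.

| Coordinate | Value | Points carrying it |
|---|---|---|
| one for each set $S$ | $\alpha$ | points of the sets other than $S$, and elements not in $S$ |
| heavy | $1/W_2$ | heavy points |
| light | $\mu/W_1$ | light points |
| element | $\beta$ | elements |
| one for each copy | $2Rm$ | points of that copy |

Suppose that a cluster has weight $W$, and that its points carrying a coordinate of value $a$ have weight $V>0$. This coordinate contributes exactly $aV\ln(W/V)$ to the loss, and
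$$\tfrac a2\min\{V,W-V\}\le aV\ln(W/V)\le a(W-V).\tag{13}$$

**From a cover to a partition.** Take a minimum cover and assign each element to a set of the cover that contains it. In each copy, for a set in the cover, put the medium point with the heavy point, and put the assigned elements with the light point. For any other set, leave the heavy point alone and put the medium point with the light point. This uses $2mR$ clusters.

In one copy, by (13), the heavy coordinate contributes at most $q$, and the set coordinates contribute at most $\alpha mN=1$. The element coordinate contributes at most $\beta N\ln(W_1+1)\le1$. The light coordinate contributes at most $\mu N/W_1+m\mu\ln W_2\le2$. The total loss is at most $R(q+4)$.

**From a partition to a cover.** Consider a partition into at most $k+R/2$ clusters with loss $\Phi$. We find a cover of size at most $4\Phi/R$. If $\Phi\ge Rm$, take all the sets. Otherwise none of the following occurs, since each would cost at least $Rm$. In each item we assume that the earlier ones have been excluded.

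1. A cluster meets two copies. A copy coordinate contributes at least $Rm$.
2. A cluster contains points of two different sets. The coordinate of either set contributes at least $\alpha W_1/2\ge\Lambda/(2mN)$.
3. A cluster contains a light and a heavy point. The light coordinate contributes at least $\mu\ln(W_3/W_1)\ge\Lambda/(2m)$.
4. An element shares a cluster with a medium or heavy point. The element coordinate contributes at least $\beta\ln(W_2/N)\ge\Lambda/(2N)$.
5. An element not in $S$ shares a cluster with the light point of $S$. The coordinate of $S$ contributes at least $\alpha\ln(W_1/N)\ge\Lambda/(2mN)$.

By items 1 to 3, every copy uses at least $2m$ clusters. So at least half of the copies use exactly $2m$, and one of these has loss at most $2\Phi/R$. In that copy, every cluster contains a light or a heavy point. By items 4 and 5, the sets whose light point shares a cluster with an element form a cover. For each such set, items 2 and 4 place the medium point with the heavy point, which costs at least $1/2$ by (13). The cover therefore has size at most $4\Phi/R$.

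**Normalization.** Let $G\ge1$ bound the $\ell_1$ norms of the vectors, and put $\gamma=1/(2G^2\sum_xw_x)$. Multiply all vectors by $\gamma$, and add one coordinate holding the remaining mass. Its entries lie in $[1-\gamma G,1]\subseteq[1/2,1]$, so it contributes at most $2(\gamma G)^2\sum_xw_x=\gamma$ to the loss of any partition. A loss $\Phi$ thus becomes a loss between $\gamma\Phi$ and $\gamma(\Phi+1)$.

It follows that $\mathrm{OPT}\le6\gamma Rq$. A partition with loss at most $\rho\cdot\mathrm{OPT}$ has $\Phi\le6\rho Rq$, and so yields a cover of size at most $24\rho q$. ∎

### Proof of Theorem 4

Let $b=d^{1/s}\ge s^{100}$ and $\pi=(d^{-3/4}-d^{-s/2})/(1-d^{-s/2})$. A *block* is obtained by choosing a hidden set as in Definition 4 and keeping each $s$-subset of it with probability $\pi$. A planted hypergraph is the union of a null hypergraph $G_0$ and an independent block $P_1$.

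The expected number of edges in a block is $\mu=\binom ds d^{1-s}\pi$, which lies in $[d^{0.23},d^{1/4}]$ for large $d$. The expected number in $G_0$ is $\nu=\binom ds d^{-s/2}$. Put $j=\lceil s\nu/\mu\rceil$ and $k=j+1$, so that $\log k=\Theta(s\log d)$.

**The test.** Given a hypergraph, add independent blocks $P_2,\dots,P_j$. For each distinct edge of the union, create a point that is uniform on its $s$ vertices. Run the clustering algorithm. For each returned mean $\hat c$, let $W=\{y:\hat c_y\ge1/\ell\}$, where $\ell=d^{1/50}$. Then $|W|\le\ell$. Say that $W$ *catches* an edge if it contains at least $0.9s$ of its vertices. Accept if one of these sets catches at least $d^{0.1}$ edges of the given hypergraph.

**Small sets catch few edges.** A fixed set of size at most $\ell$ catches at most a fraction $2^s(\ell/d)^{0.9s}\le d^{-0.8s}$ of all $s$-sets. Consider the number of edges of $G_0$ that it catches, and the number of blocks from which it catches an edge. Each is a sum of independent indicators with mean at most $2s\,d^{-0.3s}\le d^{-2}$. Each therefore exceeds $\ell$ with probability at most $d^{-2\ell}$.

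There are at most $(d+1)^\ell$ such sets. So with probability $1-o(1)$, no set of size at most $\ell$ catches more than $\ell$ edges of $G_0$, or edges from more than $\ell$ blocks. In particular, the null model is accepted with probability $o(1)$.

**The planted instance.** By Chernoff bounds and a union bound over $j\le b^{s^2}$ blocks, the following hold with probability $1-o(1)$. Every hidden set has size $(1\pm s^{-2})b$, every block has between $\mu/2$ and $2\mu$ edges, and $|G_0|\le2\nu$. The expected number of triples consisting of an edge and two blocks containing it is at most $(j\mu)^2/\binom ds=o(j\mu)$. Hence $n\ge j\mu/3$ with probability $1-o(1)$.

Serve each block by the uniform vector on its hidden set, and $G_0$ by the uniform vector on all vertices. Since $\nu\le j\mu/s\le3n/s$,
$$\mathrm{OPT}\le n\ln(2b)+2\nu\ln d=O(n\ln d/s).$$

Suppose that the algorithm succeeds. The cross-entropy of a point to its mean is its divergence plus $\ln s$, and $\ln s\le(\ln d)/(100s)$. So for small $c$ and large $s_0$, the average cross-entropy is at most $(\ln d)/1000$. At least half of the points then have cross-entropy at most $(\ln d)/500$. Each vertex outside $W$ contributes more than $(\ln d)/(50s)$ to the cross-entropy, so the edges of all these points are caught.

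Call a block *found* if one of the returned sets catches at least $d^{0.1}$ of its edges. The caught edges that lie in no found block number at most $2k(\ell+\ell d^{0.1})=o(j\mu)$. At least $j\mu/6$ edges are caught, and each block has at most $2\mu$ edges. So at least $(1/12-o(1))j$ blocks are found.

The clustering instance is a symmetric function of the independent, identically distributed blocks $P_1,\dots,P_j$. Therefore $P_1$ is found with probability at least $\frac23\cdot\frac1{12}-o(1)$, and in that case the test accepts. ∎

## Appendix II

### Computing relaxed costs and candidates

We count operations on real numbers, including logarithms and exponentials. The minimization in Definition 1 is a convex program. Any feasible solution within a factor two of the relaxed cost suffices, since this changes only the constants in the proof of Theorem 1. The number of radii in (6) is $O(\log(2/r_0))$, which is polynomial in the input length.

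The length $T$ in Definition 2 may be exponential in the input length, but $u(V)$ depends only on the number of occurrences of each symbol in $V$. These counts are multinomial. They can be generated from $d$ binomial variables, each in constant expected time [20]. The weights that define $u(V)$ are then computed from their logarithms in $O(nd)$ operations. Finally, $e^{O(L)}$ is polynomial in $k$ and $1/\varepsilon$, so PRAC uses polynomially many candidates, options and iterations.
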